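# Sharp rates for the ADMM when the gradient is Lipschitz continuous only at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Tian proved that an inexact alternating direction method of multipliers (ADMM) converges linearly if one objective is $\alpha$-strongly convex, its constraint operator is surjective, and its gradient is $\kappa$-Lipschitz continuous merely at the solution. We determine the best rates that these assumptions allow. Let $\chi=\kappa/\alpha$, let $\omega$ be the condition number of the constraint operator, and write the worst-case asymptotic convergence factor as $1-1/N$. For the exactly solved ADMM with the best fixed penalty and $\chi>5$, we prove
$$\omega\sqrt{2\chi-10}\le N\le 1+\omega\sqrt{2\chi-1}.$$
The upper bound replaces one of order $\omega\chi$, and it covers the inexact method if the tolerance decays fast enough. The lower bound comes from finite dimensional examples. For $\chi\ge21$ it exceeds the value $1+\omega\sqrt\chi$ known for globally Lipschitz gradients. The square root is lost when inner work is counted: for $\chi\ge49$, no deterministic first-order method guarantees in all dimensions a factor below $1-1/(\chi-6\sqrt\chi)$ per evaluation. This holds already for the constraint $u=z$, where the proximal gradient method attains $1-1/\chi$. Finally, for the proximal point algorithm with a fixed step on convex functions in Hilbert spaces, we determine $N$ to within $1/2$ under Rockafellar's Lipschitz condition at the origin.

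**Keywords:** inexact ADMM, worst-case linear convergence rate, calmness, convex interpolation, oracle complexity, proximal point algorithm

**AMS subject classifications:** 65K10, 90C25, 90C60

## 1 Introduction

Consider the separable convex problem
$$\min_{u\in\mathcal U,\ z\in\mathcal Z}\ J(u)+R(z)\quad\text{s.t.}\quad Au+Bz=b.\tag{1.1}$$
Here $\mathcal U,\mathcal Z,\mathcal H$ are real Hilbert spaces, $J:\mathcal U\to\mathbb R$ is differentiable and $\alpha$-strongly convex, $R:\mathcal Z\to\mathbb R$ is convex and continuous, and $A,B$ are bounded linear operators into $\mathcal H$. For a penalty $\beta>0$, put
$$\mathcal L_\beta(u,z,\lambda)=J(u)+R(z)-(\lambda,Au+Bz-b)+\frac\beta2\|Au+Bz-b\|^2.$$
The ADMM [7, 9], with a possibly inexact first step, is
$$\begin{cases}u^{k+1}\approx\arg\min_u\mathcal L_\beta(u,z^k,\lambda^k),\\ z^{k+1}\in\arg\min_z\mathcal L_\beta(u^{k+1},z,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Au^{k+1}+Bz^{k+1}-b).\end{cases}\tag{1.2}$$
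We write $e_k(u)=D_u\mathcal L_\beta(u,z^k,\lambda^k)$, $v=(z,\lambda)$ and $\|v\|_H^2=\beta\|Bz\|^2+\|\lambda\|^2/\beta$. A run of (1.2) is called *exact* if $e_k(u^{k+1})=0$ for all $k$.

The linear rate of exact runs is well understood when $A$ is surjective and $DJ$ is globally $\kappa$-Lipschitz continuous. Let $\chi=\kappa/\alpha$, and let $\omega$ be the condition number of $A$. Of order $\omega\sqrt\chi$ iterations then suffice to reduce the error by a fixed factor [2, 16]. Giselsson and Boyd [8] found the exact worst-case factor, which for the best penalty is $1-1/(1+\omega\sqrt\chi)$ and is attained with a quadratic $J$. Tight factors for other globally defined classes are given in [18].

Much of the theory uses instead a Lipschitz condition at a single point, also called calmness. This goes back to Rockafellar's analysis of the proximal point algorithm (PPA) [17]; see [3, 12, 21] for splitting methods. Rockafellar's factor is tight for general monotone operators [19]. For subdifferentials, better bounds follow from the equivalence between error bounds and quadratic growth [5, 22], but we know of no matching lower bounds on the asymptotic rate.

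For gradient methods, two neighboring classes have been studied. Goujaud, Taylor and Dieuleveut [10] obtained optimal sublinear rates for convex functions with a quadratic upper bound. Guille-Escuret et al. [11] showed that of order $\chi^2$ evaluations per digit are needed if convexity is dropped and both strong monotonicity and Lipschitz continuity of the gradient are required only relative to the solution.

### 1.1 Motivations and goals

Feng and Tian [6] proved linear convergence of (1.2) under a criterion which, after $K_0+1$ initial steps, requires
$$\|e_k(u^{k+1})\|^2\le\varepsilon\bar\sigma^k\sum_{i=1}^k\|v^{i-1}-v^i\|_H^2,\qquad k>K_0,\tag{1.3}$$
with $\varepsilon>0$ and $\bar\sigma\in(0,1)$. Their hypotheses are of mixed type. Strong convexity is global, while the Lipschitz condition on $DJ$ is imposed only at the solution.

The constant $C_1$ in [6, Lemma 3.2] is the minimum of two terms whose geometric mean is at most $1/(\omega\chi)$. The factor $(1+C_1)^{-1/2}$ certified there is therefore never below $1-1/(2\omega\chi)$. We ask how far this can be improved, and in particular whether the factor of [8] remains valid.

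Writing a convergence factor as $1-1/N$, we obtain three results.

1. For exact runs with the best fixed penalty and $\chi>5$, the worst-case $N$ lies between $\omega\sqrt{2\chi-10}$ and $1+\omega\sqrt{2\chi-1}$. For every fixed penalty, our upper and lower bounds agree up to a factor $1+O(\chi^{-1/2})$ (Theorems 2.2 and 3.4).
2. Suppose that evaluations of $J$ and $DJ$ are counted, the constraint is $u=z$, the dimension is unrestricted and $\chi\ge49$. Then the best $N$ over all deterministic methods lies between $\chi-6\sqrt\chi$ and $\chi$ (Theorem 4.3). To leading order, no inexactness criterion and no deterministic first-order inner solver can therefore improve on the worst case of the proximal gradient method.
3. For the PPA with step $\beta$ on convex functions in Hilbert spaces, under Rockafellar's condition with modulus $\kappa$, the worst-case $N$ lies between $\sqrt2\kappa/\beta+1/2$ and $\sqrt2\kappa/\beta+1$ (Theorem 5.1).

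Table 1: Leading term of the worst-case $N$ for large $\chi$ or large $\kappa/\beta$.

| Lipschitz condition | ADMM iterations, best $\beta$ | Gradient evaluations ($u=z$, $R=0$) | PPA iterations |
|---|---|---|---|
| global (known) | $\omega\sqrt\chi$ [8] | $\sqrt\chi$ [4] | $\kappa/\beta$ |
| at the solution (this paper) | $\omega\sqrt{2\chi}$ | $\chi$ | $\sqrt2\,\kappa/\beta$ |

The upper bounds in the first two results follow quickly from an inequality in [10] and the argument of [8]. The lower bounds are the main contribution. Their difficulty is that the one-point condition must hold for every $u$, and not only along the run. A slow sequence of points and gradients must therefore be extended to a convex function on the whole space without increasing $\kappa$.

### 1.2 Organization

Section 2 states the assumptions and proves the upper bound for (1.2). Section 3 develops an interpolation lemma and uses it to construct slow runs. Section 4 treats gradient evaluations, and section 5 treats the PPA. Section 6 concludes.

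## 2 An upper bound for the inexact ADMM

We suppose that (1.1) has a KKT point,
$$DJ(u^*)=A^*\lambda^*,\qquad B^*\lambda^*\in\partial R(z^*),\qquad Au^*+Bz^*=b,$$
and that the $z$-subproblems are solvable. The following are the assumptions of [6], with surjectivity of $A$ stated quantitatively.

**Assumption 1.** *$J$ is continuously differentiable and $\alpha$-strongly convex, where $\alpha>0$.*

**Assumption 2.** *$\|DJ(u)-DJ(u^*)\|\le\kappa\|u-u^*\|$ for all $u\in\mathcal U$.*

**Assumption 3.** *$\ell\|\lambda\|\le\|A^*\lambda\|\le L\|\lambda\|$ for all $\lambda\in\mathcal H$, where $0<\ell\le L$.*

Set $\chi=\kappa/\alpha\ge1$ and $\omega=L/\ell$. The asymptotic factor of a run is
$$\varrho=\limsup_{k\to\infty}\|v^k-v^*\|_H^{1/k}.$$
Let $N(\beta)$ be the supremum of $1/(1-\varrho)$ over all problems satisfying Assumptions 1–3 with the given constants, and over all exact runs with penalty $\beta$. Exact runs satisfy both inexactness criteria in [6], so a lower bound on $N(\beta)$ limits every guarantee for the inexact methods as well.

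The first lemma applies the basic inequality for convex functions with a quadratic upper bound [10].

**Lemma 2.1.** *Let Assumptions 1 and 2 hold, and put $x=u-u^*$ and $g=DJ(u)-DJ(u^*)$. Then*
$$\|g-\kappa x\|\le(\kappa-\alpha)\|x\|.\tag{2.1}$$
*Consequently $g=Qx$ for a self-adjoint operator $Q$, depending on $u$, with $\alpha I\preceq Q\preceq(2\kappa-\alpha)I$.*

*Proof.* Let $m=\kappa-\alpha$ and
$$f(y)=J(u^*+y)-J(u^*)-(DJ(u^*),y)-\frac\alpha2\|y\|^2.$$
This function is convex and nonnegative. Integrating Assumption 2 along rays gives $f(y)\le\frac m2\|y\|^2$. If $m=0$, then $f=0$ and the claims hold. Otherwise $h=Df(x)=g-\alpha x$ satisfies
$$\frac{\|h\|^2}{2m}\ge f(h/m)\ge f(x)+(h,h/m-x)\ge\frac{\|h\|^2}{m}-(h,x).$$
Thus $\|h\|^2\le2m(h,x)$, which is (2.1). For $x\ne0$, a multiple $T$ of a reflection or of the identity maps $x$ to $g-\kappa x$ and has $\|T\|\le m$. Take $Q=\kappa I+T$. For $x=0$, take $Q=\kappa I$. □

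We now apply the reflection argument of [8], one step at a time.

**Theorem 2.2.** *Let Assumptions 1–3 hold, and put*
$$\bar N(\beta)=1+\max\Big\{\frac{\beta L^2}{\alpha},\ \frac{2\kappa-\alpha}{\beta\ell^2}\Big\},\qquad\bar\rho=1-\frac1{\bar N(\beta)}.$$
*Then $N(\beta)\le\bar N(\beta)$, and every run of (1.2) satisfying (1.3) has $\varrho\le\max\{\bar\rho,\sqrt{\bar\sigma}\}$. The minimum of $\bar N$ is $1+\omega\sqrt{2\chi-1}$, attained at $\beta=\sqrt{\alpha(2\kappa-\alpha)}/(\ell L)$.*

*Proof.* Define
$$s^k=\lambda^k-\lambda^*+\beta B(z^k-z^*),\qquad r^k=\lambda^k-\lambda^*-\beta B(z^k-z^*).$$
For $k\ge1$ we have $B^*\lambda^k\in\partial R(z^k)$, so $(\lambda^k-\lambda^*,B(z^k-z^*))\ge0$. It follows that $\|r^k\|\le\|s^k\|$ and $\sqrt\beta\|v^k-v^*\|_H\le\|s^k\|$. The multiplier update gives
$$s^{k+1}=\tfrac12(s^k+r^k)-\beta A(u^{k+1}-u^*).$$

Let $\hat u$ solve $e_k(\hat u)=0$. Strong convexity gives $\|u^{k+1}-\hat u\|\le\|e_k(u^{k+1})\|/\alpha$. Moreover,
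$$DJ(\hat u)-DJ(u^*)=A^*p,\qquad p=r^k-\beta A(\hat u-u^*).$$
Take $Q$ from Lemma 2.1 at $\hat u$, and set $M=\beta AQ^{-1}A^*$. Then $\beta A(\hat u-u^*)=Mp$ and $p=(I+M)^{-1}r^k$. Hence
$$s^{k+1}=\tfrac12s^k+\tfrac12(I-M)(I+M)^{-1}r^k-\beta A(u^{k+1}-\hat u).$$
The spectrum of the self-adjoint operator $M$ lies in $[\beta\ell^2/(2\kappa-\alpha),\ \beta L^2/\alpha]$. For $t$ in this interval,
$$\frac12+\frac{|1-t|}{2(1+t)}=\frac{\max\{1,t\}}{1+t}\le\bar\rho.$$
Therefore
$$\|s^{k+1}\|\le\bar\rho\|s^k\|+\frac{\beta L}{\alpha}\|e_k(u^{k+1})\|,\qquad k\ge1.\tag{2.2}$$
This proves $N(\beta)\le\bar N(\beta)$.

Now assume (1.3). Let $m_k$ be the largest of $\|v^0-v^*\|_H$ and $\|s^i\|/\sqrt\beta$, $1\le i\le k$. For $k>K_0$ we have $\|e_k(u^{k+1})\|\le2\sqrt{\varepsilon k}\,\bar\sigma^{k/2}m_k$. By (2.2), $m_{k+1}\le(1+C\sqrt k\,\bar\sigma^{k/2})m_k$, so $\{m_k\}$ is bounded. Thus $\|e_k(u^{k+1})\|=O(\sqrt k\,\bar\sigma^{k/2})$, and iterating (2.2) gives the bound on $\varrho$. Equating the two terms in $\bar N$ gives the last assertion. □

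**Remark 2.3.** The term $\sqrt{\bar\sigma}$ cannot be removed. Take the scalar problem $J(u)=\alpha u^2/2$, $R=0$, $A=L$, $B=-1$, $b=0$. For $k\ge1$ we have $z^k=Lu^k$ and $e_k(u^{k+1})=(\alpha+\beta L^2)u^{k+1}-\beta L^2u^k$. If $v^0\ne v^1$, the errors $c\bar\sigma^{k/2}$ satisfy (1.3) for small $c>0$, and they force $\varrho\ge\sqrt{\bar\sigma}$.

## 3 A matching lower bound for the number of outer iterations

Theorem 2.2 differs from the bound in [8] only in that $\kappa$ is replaced by $2\kappa-\alpha$. In this section we show that the factor two is necessary for large $\chi$.

### 3.1 Interpolation under Assumption 2

We use two standard facts about finite convex functions on a Euclidean space.

The first is the *maximum rule* [13, Chapter D]. Let $f=\max_{w\in\Delta}\Theta(w,\cdot)$, where $\Delta$ is compact and $\Theta$ is continuous and convex in its second argument. Then $\partial f(x)$ is the convex hull of the sets $\partial_x\Theta(w,x)$ over all maximizers $w$.

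The second concerns the *Moreau envelope* $f_\eta(u)=\min_x\{f(x)+\|x-u\|^2/(2\eta)\}$. It is convex and has a Lipschitz continuous gradient. Every $u$ can be written uniquely as $x+\eta h$ with $h\in\partial f(x)$, and then $Df_\eta(u)=h$. If $\bar h\in\partial f(\bar x)$, monotonicity gives $\|x-\bar x\|\le\|u-\bar x-\eta\bar h\|$. Hence
$$\|h-\bar h\|\le m\|x-\bar x\|\ \ \forall x,\ \forall h\in\partial f(x)\quad\Longrightarrow\quad\|Df_\eta(u)-\bar h\|\le m\|u-\bar x-\eta\bar h\|\ \ \forall u.\tag{3.1}$$

As in smooth convex interpolation [20], we construct the conjugate function first. The additional ingredient is a cone containing the data points. We write $P_{\mathcal C}$ for the projection onto $\mathcal C$.

**Lemma 3.1.** *Let $m>0$, and let $\mathcal C$ be a closed convex cone in a Euclidean space $X$. Let $\{x^k\}\subset\mathcal C$ be bounded, $\{h^k\}\subset X$ and $\{\phi_k\}\subset\mathbb R$. Suppose that for all $j,k$,*
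$$\phi_j\ge\phi_k+(x^k,h^j-h^k),\qquad\phi_k\le(x^k,h^k),\tag{3.2}$$
$$m\phi_k\ge\tfrac12\|h^k\|^2+\|P_{\mathcal C}h^k\|^2.\tag{3.3}$$
*Then there is a convex $f:X\to\mathbb R$ such that $h^k\in\partial f(x^k)$ for all $k$, and $\|h\|\le m\|x\|$ whenever $h\in\partial f(x)$.*

*Proof.* Set $\Phi=\max\{\Phi_1,\Phi_2\}$, where
$$\Phi_1(h)=\frac1m\Big(\frac12\|h\|^2+\|P_{\mathcal C}h\|^2\Big),\qquad\Phi_2(h)=\sup_k\{\phi_k+(x^k,h-h^k)\}.$$
Since $\|P_{\mathcal C}h\|$ is the distance from $h$ to the polar cone $\mathcal C^\circ$, the function $\Phi_1$ is convex, with gradient $(h+2P_{\mathcal C}h)/m$. By (3.2), $\Phi_2$ is finite and $\Phi_2(0)\le0$. It does not increase along directions in $\mathcal C^\circ$, so its subgradients lie in $\mathcal C$.

Conditions (3.2) and (3.3) give $\Phi(h^k)=\phi_k$, and hence $x^k\in\partial\Phi(h^k)$. The conjugate $f=\Phi^*$ is finite because $\Phi\ge\|\cdot\|^2/(2m)$, and $h^k\in\partial f(x^k)$.

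It remains to show that $m\|x\|\ge\|h\|$ for $x\in\partial\Phi(h)$ and $h\ne0$. Put $w=P_{\mathcal C}h$ and $y=h+2w$. Since $(h,w)=\|w\|^2$, we have $\|y\|^2=\|h\|^2+8\|w\|^2$. Thus
$$m(D\Phi_1(h),y)=\|y\|^2\ge\|h\|\|y\|.$$
Suppose next that $\Phi_2(h)\ge\Phi_1(h)$ and $\xi\in\partial\Phi_2(h)$. Then $(\xi,h)\ge\Phi_2(h)-\Phi_2(0)\ge\Phi_1(h)$. Also $(\xi,w)\ge(\xi,h)$, because $\xi\in\mathcal C$ and $h-w\in\mathcal C^\circ$. Therefore
$$m(\xi,y)\ge3m\Phi_1(h)=\tfrac32\big(\|h\|^2+2\|w\|^2\big)\ge\|h\|\|y\|,$$
where the last inequality follows by squaring. By the maximum rule, $m(x,y)\ge\|h\|\|y\|$ for every $x\in\partial\Phi(h)$. The Cauchy–Schwarz inequality finishes the proof. □

For self-similar data, only finitely many inequalities need to be checked, and the interpolant can be made smooth.

**Lemma 3.2.** *Let $m>0$ and $\rho\in(0,1)$. Let $S$ be an orthogonal map of $X$ with $S^d=I$ for some $d\ge1$, and let $\mathbf n$ be a unit vector fixed by $S$. Let $x^k=\rho^kS^kx^0$ and $h^k=\rho^kS^kh^0$, where $(x^0,\mathbf n)>0$. Suppose that*
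$$(x^k-x^{k+1},h^l-h^{l+1})>0\quad\text{for all }k,l\ge0,\tag{3.4}$$
$$m\,\frac{(x^0,h^0-h^1)}{1-\rho^2}>\frac12\|h^0\|^2+\max_j\frac{(S^jx^0,h^0)^2}{(x^0,\mathbf n)^2}.\tag{3.5}$$
*Then there is a convex $F:X\to\mathbb R$ with Lipschitz continuous gradient such that $DF(x^k)=h^k$ for all $k\ge0$ and $\|DF(x)\|\le m\|x\|$ for all $x$.*

*Proof.* We first verify the hypotheses of Lemma 3.1. Put
$$\phi_k=\sum_{l\ge k}(x^l,h^l-h^{l+1})=\rho^{2k}\frac{(x^0,h^0-h^1)}{1-\rho^2}.$$
By (3.4), $(x^k,h^l-h^{l+1})$ decreases in $k$ for each $l$. Summing over the indices $l$ between $j$ and $k$ gives
$$\phi_k-\phi_j\le(x^k,h^k-h^j)\quad(j>k),\qquad\phi_j-\phi_k\ge(x^k,h^j-h^k)\quad(j<k).$$
These inequalities and the limit $j\to\infty$ prove (3.2).

Let $\mathcal C$ be the cone generated by the $d$ vectors $S^jx^0$. Write $w=P_{\mathcal C}h^0=\sum_jc_jS^jx^0$ with $c_j\ge0$. Then $(x^0,\mathbf n)\sum_jc_j=(w,\mathbf n)\le\|w\|$, so
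$$\|w\|^2=(w,h^0)\le\|w\|\max_j\frac{|(S^jx^0,h^0)|}{(x^0,\mathbf n)}.$$
Thus (3.5) implies (3.3) for $k=0$. Since $S\mathcal C=\mathcal C$, (3.3) holds for every $k$.

The sign in (3.4) depends only on $k-l$ modulo $d$. The hypotheses on $x^0$ therefore amount to finitely many strict inequalities, and they persist when $x^0$ is replaced by $x^0-\eta h^0$ with small $\eta>0$. Apply Lemma 3.1 to these perturbed data to obtain $f$ with $h^k\in\partial f(x^k-\eta h^k)$. Its subgradient bound gives $\partial f(0)=\{0\}$. By (3.1), $F=f_\eta$ has the required properties. □

### 3.2 Construction of slowly converging runs

Let $\mathcal U=\mathcal Z=\mathcal H=\mathbb R^{d+1}\times\mathbb R$, and write vectors as $u=(u',u'')$. Take
$$Au=(\ell u',Lu''),\qquad B=-I,\qquad b=0,\qquad R(z)=c\|z'\|.\tag{3.6}$$
If $DJ(0)=0$, the origin is a KKT point. Suppose that a bounded sequence $\{x^k\}$ and its gradients $g^k=DJ(x^k)$ satisfy
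$$(g^{k+1})'=(g^k)'-\beta\ell^2(x^{k+1})',\qquad(g^{k+1})''=\beta L^2(x^k-x^{k+1})''.\tag{3.7}$$
Then, for $c\ge\sup_k\|g^k\|/\ell$,
$$u^k=x^k,\qquad z^k=\big(0,L(x^k)''\big),\qquad\lambda^k=\big((g^k)'/\ell,0\big)\tag{3.8}$$
is an exact run. Indeed, (3.7) gives both $e_k(u^{k+1})=0$ and the multiplier update, and the choice of $c$ gives $-\lambda^{k+1}\in\partial R(z^{k+1})$.

For $d=0$ and $J(u)=\frac12(\kappa|u'|^2+\alpha|u''|^2)$, the two recurrences in (3.7) have factors $\kappa/(\kappa+\beta\ell^2)$ and $\beta L^2/(\alpha+\beta L^2)$. This recovers the lower bound of [8],
$$N(\beta)\ge N_0(\beta):=1+\max\Big\{\frac{\beta L^2}{\alpha},\ \frac{\kappa}{\beta\ell^2}\Big\}.\tag{3.9}$$
The next lemma produces slower runs.

**Lemma 3.3.** *Let $\chi>1$ and $N>N_0(\beta)$. Put $\tau=1-\dfrac{\beta L^2}{\alpha(N-1)}\in(0,1)$, and suppose that*
$$\beta\ell^2N\Big(1+\frac{4\sqrt{\tau\chi}}{\chi-1}\Big)\le2(\kappa-\alpha).\tag{3.10}$$
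*Then some problem of the form (3.6) satisfies Assumptions 1–3 and has an exact run along which $\|v^k-v^*\|_H$ and $\|u^k-u^*\|$ are positive constant multiples of $(1-1/N)^k$.*

*Proof.* Set
$$\gamma=\beta\ell^2,\qquad\mu=\gamma(N-1)>\kappa,\qquad\rho=1-\frac1N=\frac\mu{\mu+\gamma},\qquad\theta=\frac\alpha{\alpha+\gamma}<\rho.$$

*Step 1: the first $d$ coordinates.* Let $\mathbf e_n$ be the standard basis vectors of $\mathbb R^d$, with $n$ read modulo $d$. For $k\in\mathbb Z$, define
$$y^k=\sum_{n\ge k}\rho^n\mathbf e_n,\qquad p^k=\sum_{n>k}(n-k)\rho^n\mathbf e_n,\qquad\xi^k=(1-\theta)\sum_{j\ge0}\theta^jy^{k-j}.$$
In each sequence, raising $k$ by one multiplies the vector by $\rho$ and applies the cyclic shift $\mathbf e_n\mapsto\mathbf e_{n+1}$. Moreover,
$$p^k-p^{k+1}=y^{k+1},\qquad(\alpha+\gamma)\xi^{k+1}=\alpha\xi^k+\gamma y^{k+1}.\tag{3.11}$$
All entries of $y^k$ and of $\xi^k-\xi^{k+1}$ are positive, and $\xi^0\ge y^0\ge y^1$ entrywise. By the triangle inequality,
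$$\|\xi^0\|\le\frac{1-\theta}{1-\theta/\rho}\|y^0\|=\frac\mu{\mu-\alpha}\|y^0\|.\tag{3.12}$$

*Step 2: two more coordinates.* Let $t>0$ be chosen later, and define $\zeta>0$ by $(\mu-\alpha)\zeta^2=\tau\alpha t^2$. Put
$$x^k=(\xi^k,\ \zeta\rho^k,\ t\rho^k),\qquad h^k=\big(\gamma p^k,\ (\mu-\alpha)\zeta\rho^k,\ -\tau\alpha t\rho^k\big),\qquad g^k=\alpha x^k+h^k.$$
These sequences satisfy (3.7). For the first $d$ coordinates this follows from (3.11). For the other two it follows from $\mu(1-\rho)=\gamma\rho$ and $(1-\tau)\alpha\rho=\beta L^2(1-\rho)$.

The purpose of the last coordinate is to place all the $x^k$ in a narrow cone that is almost orthogonal to the $h^k$. By the choice of $\zeta$, the last two coordinates together contribute zero to every inner product $(x^k,h^l)$.

*Step 3: interpolation.* We apply Lemma 3.2 with $m=\kappa-\alpha$. Here $\mathbf n$ is the last coordinate vector, and $S$ shifts the first $d$ coordinates and fixes the other two. The left side of (3.4) is $\gamma(\xi^k-\xi^{k+1},y^{l+1})>0$. Also
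$$(x^0,h^0-h^1)=\gamma(\xi^0,y^1)\ge\gamma\rho^2\|y^0\|^2.$$
The last two coordinates of $h^0$ have squared norm $\tau\alpha t^2(\mu-\alpha+\tau\alpha)\le\tau\alpha\mu t^2$. The right side of (3.5) is therefore at most
$$\frac{\gamma^2}2\|p^0\|^2+\frac{\tau\alpha\mu}2t^2+\frac{\gamma^2\|p^0\|^2\|\xi^0\|^2}{t^2}.$$
Choose $t$ to minimize this expression, divide by $\gamma^2\|p^0\|^2$, and use (3.12). With $\nu=\|y^0\|/\|p^0\|$, condition (3.5) then follows from
$$\frac{m\rho^2\nu^2}{\gamma(1-\rho^2)}>\frac12+\frac{\sqrt{2\tau\alpha\mu}}{\mu-\alpha}\,(N-1)\nu.\tag{3.13}$$

Let $d\to\infty$. The coefficient sequences of $y^0$ and $p^0$ are summable, so
$$\nu^2\to\frac{\sum_{n\ge0}\rho^{2n}}{\sum_{n\ge1}n^2\rho^{2n}}=\frac{(1-\rho^2)^2}{\rho^2(1+\rho^2)}.$$
The left side of (3.13) thus tends to
$$\frac{m(1-\rho^2)}{\gamma(1+\rho^2)}>\frac m{\gamma N}.$$
On the right side, $(N-1)\nu\to(1+\rho)/\sqrt{1+\rho^2}<\sqrt2$. Since $\mu>\kappa$, we also have $\sqrt{\alpha\mu}/(\mu-\alpha)<\sqrt\chi/(\chi-1)$. The limit of the right side is therefore less than
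$$\frac12+\frac{2\sqrt{\tau\chi}}{\chi-1}\le\frac m{\gamma N},$$
by (3.10). Hence (3.13) holds for large $d$.

Take $F$ from Lemma 3.2 and set $J=\frac\alpha2\|\cdot\|^2+F$. Then $J$ is $\alpha$-strongly convex, $\|DJ(u)\|\le\kappa\|u\|$ and $DJ(x^k)=g^k$. The run (3.8) has the stated decay because $S$ is orthogonal and fixes $\mathbf n$. □

**Theorem 3.4.** *For all $0<\alpha\le\kappa$, $0<\ell\le L$ and $\beta>0$,*
$$\max\Big\{\frac{\beta L^2}\alpha,\ \frac{2\kappa-10\sqrt{\alpha\kappa}}{\beta\ell^2}\Big\}\le N(\beta)\le1+\max\Big\{\frac{\beta L^2}\alpha,\ \frac{2\kappa-\alpha}{\beta\ell^2}\Big\}.\tag{3.14}$$
*If $\chi>5$, then*
$$\omega\sqrt{2\chi-10}\le\inf_{\beta>0}N(\beta)\le1+\omega\sqrt{2\chi-1}.\tag{3.15}$$
*The lower bounds hold already for finite dimensional problems, whose dimension may depend on the parameters. For $\ell=L=1$, these problems have the constraint $u=z$.*

*Proof.* The upper bounds are Theorem 2.2. For the lower bounds, consider a target value $N$. If $N\le N_0(\beta)$, then (3.9) applies. Otherwise it suffices to check (3.10).

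For (3.14), take $N=(2\kappa-10\sqrt{\alpha\kappa})/(\beta\ell^2)$ and assume $N>N_0(\beta)$, so that $\chi>25$. Then
$$\beta\ell^2N\le2(\kappa-\alpha)-8\sqrt{\alpha\kappa}=2(\kappa-\alpha)\Big(1-\frac{4\sqrt\chi}{\chi-1}\Big).$$
Together with $\tau<1$, this gives (3.10).

For (3.15), fix any $\beta$, take $N=\omega\sqrt{2\chi-10}$ and assume $N>N_0(\beta)$. The definition of $\tau$ gives
$$\beta\ell^2N=(1-\tau)\,\alpha\,\frac{N(N-1)}{\omega^2}\le2\alpha(1-\tau)(\chi-5).$$
By the arithmetic–geometric mean inequality,
$$(1-\tau)\Big(1+\frac{4\sqrt{\tau\chi}}{\chi-1}\Big)\le(1-\tau)\Big(1+\tau+\frac{4\chi}{(\chi-1)^2}\Big)\le\frac{(\chi+1)^2}{(\chi-1)^2}.$$
Now (3.10) follows from $(\chi-1)^3-(\chi-5)(\chi+1)^2=12\chi+4>0$. □

**Remark 3.5.** The gradients in Lemma 3.3 are globally Lipschitz continuous, with a constant larger than $\kappa$, but they cannot be differentiable at $u^*$. If $DJ$ is Fréchet differentiable at $u^*$, the operator $Q$ in Lemma 2.1 can be taken as $D^2J(u^*)+o(1)$ when $u\to u^*$. The proof of Theorem 2.2 then gives $\varrho\le1-1/N_0(\beta)$ for exact runs. Theorem 3.4 thus describes what Assumptions 1–3 can guarantee. It does not assert that the smooth coefficient identification problems in [6] are worst cases.

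## 4 A lower bound for the number of gradient evaluations

An inexact ADMM is meant to save inner work, so we now count that work. We take $A=I$, $B=-I$ and $b=0$, as in the applications in [6]. A *deterministic first-order method with $n$ evaluations* chooses points $u^0,\dots,u^{n-1}$, receives $J(u^k)$ and $DJ(u^k)$ at each, and returns a point $u^n$. Every choice may depend arbitrarily on $\alpha,\kappa,R$ and the earlier answers. This includes (1.2) with the criterion (1.3) and a nonlinear conjugate gradient inner solver that uses only values and gradients.

### 4.1 A function that reveals one coordinate per evaluation

We start from a maximum of affine functions, as in [14], and smooth it with a quadratic term in the weights, as in [15]. The difference is that the amount of smoothing depends on the point. It vanishes on coordinates that a method has not yet reached, and near the solution it is just large enough for Assumption 2.

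Fix $n\ge1$ and $\chi\ge49$. Define $s,\rho,\delta\in(0,1)$ by
$$\frac1s=\sqrt{\chi/2}-2,\qquad\rho=\sqrt{1-s^2},\qquad\delta=\frac s4.$$
Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$, and let $\Pi_i$ be the projection onto the span of $\mathbf e_i,\dots,\mathbf e_n$. The vector
$$a=(s,\ s\rho,\ \dots,\ s\rho^{n-1},\ \rho^n)$$
satisfies $\|\Pi_ia\|=\rho^i$. For $0\le i<n$, put
$$\psi_i(x)=(\Pi_ia,x)-\frac2s\rho^ix_i+\delta\rho^{2i},\qquad t_i(x)=\rho^i\big(\|\Pi_ix\|-\delta\rho^i\big)_+.$$
With $\Delta=\{w\in\mathbb R^n:w_i\ge0,\ \sum_iw_i\le1\}$, define
$$f(x)=\max_{w\in\Delta}\Theta(w,x),\qquad\Theta(w,x)=\sum_{i=0}^{n-1}w_i\big[\psi_i(x)+(1-w_i)t_i(x)\big].$$
The function $f$ is convex and Lipschitz continuous.

**Lemma 4.1.** *If $h\in\partial f(x)$, then $\|h\|\le(\chi-2)\|x-a\|$.*

*Proof.* By the maximum rule, we may assume that $h\in\partial_x\Theta(w,x)$ for a maximizer $w$. Put
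$$r=\|x-a\|,\qquad W=\Big(\sum_iw_i^2\rho^{2i}\Big)^{1/2}.$$
Since $\sum_iw_i^2\le1$, the Cauchy–Schwarz inequality gives $\sum_iw_i^2\rho^i\le W$.

The unit vectors $a^i=\rho^{-i}\Pi_ia$ satisfy $a^i=s\mathbf e_i+\rho a^{i+1}$. Let $c^i=-\rho\mathbf e_i+sa^{i+1}$. Then $\|c^i\|=1$, $(a^i,c^i)=0$ and $\mathbf e_i=sa^i-\rho c^i$. For $j>i$ we have $(c^i,c^j)=s\rho^{j-i-1}(a^j,c^j)=0$, so the $c^i$ are orthonormal.

Every subgradient of $t_i$ at $x$ has the form $\rho^iq^i$ with
$$\|q^i\|\le1,\qquad\rho^i\|q^i-a^i\|\le2r.$$
For $q^i=\Pi_ix/\|\Pi_ix\|$, the second bound follows from the triangle inequality. The value $q^i=0$ occurs only if $\|\Pi_ix\|\le\delta\rho^i$, and then $r\ge\rho^i/2$. All other subgradients are convex combinations of these two. We can therefore write
$$h=\frac{2\rho}s\sum_iw_i\rho^ic^i+\sum_iw_i\rho^i(q^i-a^i)-\sum_iw_i^2\rho^iq^i,$$
which gives
$$\|h\|\le\Big(\frac2s+1\Big)W+2r.\tag{4.1}$$

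Next we bound $W$. The function $\vartheta\mapsto\Theta(\vartheta w,x)$ on $[0,1]$ is maximal at $\vartheta=1$. Its derivative there is nonnegative, which means $\Theta(w,x)\ge\sum_iw_i^2t_i(x)$. We also have
$$t_i(a)=-\psi_i(a)=(1-\delta)\rho^{2i},\qquad t_i(x)\ge t_i(a)-\rho^ir.$$
In particular, $\Theta(w,a)=-(1-\delta)W^2$. By convexity,
$$\|h\|r\ge\Theta(w,x)-\Theta(w,a)\ge2(1-\delta)W^2-rW.$$
With (4.1), this yields $(1-\delta)W^2\le(1/s+1)Wr+r^2$. Hence either $W\le r$ or $(1-\delta)W\le(1/s+2)r$. Since $\delta=s/4$, both cases give $W\le(1/s+3)r$. Substituting in (4.1),
$$\|h\|\le\Big(\frac2{s^2}+\frac7s+5\Big)r\le(\chi-2)r,$$
because $\chi=2/s^2+8/s+8$. □

**Lemma 4.2.** *Let $G(x)=f(x)-(a,x)$. For all sufficiently small $\eta>0$ and all $0\le k<n$, the condition $\Pi_ku=0$ implies $\Pi_{k+1}DG_\eta(u)=0$.*

*Proof.* For $i\ge k$, the functions $\psi_i$ and $t_i$ depend only on $\Pi_kx$. Also $\psi_i(0)=\delta\rho^{2i}$ is positive and strictly decreasing in $i$. Hence there is $r_0>0$ such that, for every $k<n$, on the set $\Sigma_k=\{\|\Pi_kx\|\le r_0\}$ we have
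$$t_i=0\quad(i\ge k),\qquad\psi_k>0,\qquad\psi_k>\psi_i\quad(i>k).$$
On $\Sigma_k$, every maximizer $w$ therefore satisfies $\sum_{i\le k}w_i=1$. Thus
$$G(x)=\max\sum_{i\le k}w_i\big[\psi_i(x)-(a,x)+(1-w_i)t_i(x)\big],\qquad x\in\Sigma_k,$$
where the maximum is over such $w$. The function $\psi_i(x)-(a,x)$ involves only $x_0,\dots,x_i$, and $t_i$ is even in every coordinate. So on $\Sigma_k$, $G$ is unchanged when the signs of $x_{k+1},\dots,x_n$ are reversed.

Choose $\eta$ so that $\eta\operatorname{Lip}(G)\le r_0$. If $\Pi_ku=0$, the minimizer $x$ defining $G_\eta(u)$ lies in $\Sigma_k$. Reversing these signs gives another minimizer, so uniqueness implies $\Pi_{k+1}x=0$. The claim follows from $DG_\eta(u)=(u-x)/\eta$. □

### 4.2 The worst-case cost of first-order methods

**Theorem 4.3.** *Consider (1.1) with $A=I$, $B=-I$ and $b=0$.*

*(i) Under Assumptions 1 and 2, the iteration $u^{k+1}=\operatorname{prox}_{R/\kappa}(u^k-DJ(u^k)/\kappa)$ with $u^0=0$ satisfies $\|u^n-u^*\|\le(1-1/\chi)^n\|u^*\|$.*

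*(ii) Let $\chi\ge49$, $n\ge1$ and $R=0$. For every deterministic first-order method with $n$ evaluations on $\mathbb R^{2n+2}$, there is a $J$ satisfying Assumptions 1 and 2 such that $u^*\ne0$ and*
$$\|u^n-u^*\|\ge\Big(1-\frac1{\chi-6\sqrt\chi}\Big)^n\|u^*\|.$$

*Proof.* For (i), $u^*$ is a fixed point of the iteration and the proximal map is nonexpansive. Dividing (2.1) by $\kappa$ gives the factor $1-1/\chi$.

For (ii), we may scale $J$ so that $\alpha=1$ and $\kappa=\chi$. Fix $\eta\le1/2$ as in Lemma 4.2. For a matrix $U$ with orthonormal columns $U_0,\dots,U_n\in\mathbb R^{2n+2}$, set
$$J(u)=\frac{\|u\|^2}{2(1-\eta)}+G_\eta(U^\top u),\qquad u^*=(1-\eta)Ua.$$
This function satisfies Assumption 1. Lemma 4.1 gives $\partial G(a)=\{-a\}$, and with (3.1) it gives
$$\|DG_\eta(y)+a\|\le(\chi-2)\|y-(1-\eta)a\|\qquad\text{for all }y.$$
Since
$$DJ(u)=\frac{u-u^*}{1-\eta}+U\big(DG_\eta(U^\top u)+a\big),$$
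we obtain $\|DJ(u)\|\le\chi\|u-u^*\|$. Thus $u^*$ is the solution and Assumption 2 holds.

We choose $U$ by the usual resisting oracle [1, 14]. Once the method has produced $u^k$, $0\le k\le n$, let $U_k$ be a unit vector orthogonal to $u^0,\dots,u^k$ and $U_0,\dots,U_{k-1}$. The dimension allows this. Then $\Pi_kU^\top u^k=0$. By Lemma 4.2, the answer at $u^k$, $k<n$, depends only on $U_0,\dots,U_k$, so the construction is consistent. Finally,
$$\|u^n-u^*\|\ge|(U_n,u^n-u^*)|=(1-\eta)\rho^n=\rho^n\|u^*\|,$$
and
$$\frac1{1-\rho}=\frac{1+\rho}{s^2}\ge\frac2{s^2}-1=\chi-4\sqrt{2\chi}+7\ge\chi-6\sqrt\chi.\qquad\square$$

## 5 The proximal point algorithm under Rockafellar's condition

The runs in Lemma 3.3 use a direction along which $z^k$ keeps moving. Suppose instead that $A=I$ and $z^k=z^*$ for all $k$. An exact run of (1.2) then reduces to the PPA
$$\lambda^{k+1}=\operatorname{prox}_{\beta\Phi}(\lambda^k)\tag{5.1}$$
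for $\Phi=J^*-(u^*,\cdot)$, and Assumption 2 becomes
$$\|\lambda-\lambda^*\|\le\kappa\|x\|\quad\text{whenever }x\in\partial\Phi(\lambda).\tag{5.2}$$
This is the global form of Rockafellar's condition that $(\partial\Phi)^{-1}$ be Lipschitz continuous at the origin. For small $\beta/\kappa$, his factor $\kappa/\sqrt{\kappa^2+\beta^2}$ [17] corresponds to $N\approx2\kappa^2/\beta^2$. Passing through quadratic growth gives $N\approx2\kappa/\beta$, while quadratic functions have $N\le1+\kappa/\beta$. The correct leading constant lies strictly between the last two.

**Theorem 5.1.** *Let $\varrho_*$ be the supremum of $\limsup_k\|\lambda^k-\lambda^*\|^{1/k}$ over all runs of (5.1), and over all proper closed convex functions $\Phi$ on Hilbert spaces that have a minimizer $\lambda^*$ and satisfy (5.2). Then*
$$\exp\Big(-\frac\beta{\sqrt2\,\kappa}\Big)\le\varrho_*\le\Big(1+\frac\beta{\sqrt2\,\kappa}\Big)^{-1}.$$
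*In particular, $\sqrt2\kappa/\beta+1/2\le1/(1-\varrho_*)\le\sqrt2\kappa/\beta+1$.*

*Proof.* After translating and replacing $\Phi$ by $\kappa\Phi$, we may assume that $\lambda^*=0$, $\Phi(0)=0$, the modulus in (5.2) is one, and the step is $\gamma=\beta/\kappa$.

*Upper bound.* Write $\lambda^k=\lambda^{k+1}+\gamma x$ with $x\in\partial\Phi(\lambda^{k+1})$. Convexity gives $(x,\lambda^{k+1})\ge\Phi(\lambda^{k+1})$ and $\Phi(\lambda^k)\ge\Phi(\lambda^{k+1})+\gamma\|x\|^2$. With (5.2), we obtain
$$\|\lambda^k\|^2\ge(1+\gamma^2)\|\lambda^{k+1}\|^2+2\gamma\Phi(\lambda^{k+1}),\qquad\Phi(\lambda^k)\ge\gamma\|\lambda^{k+1}\|^2+\Phi(\lambda^{k+1}).$$
Let $c>0$ solve $c(c+\gamma)=2$, and put $E_k=\|\lambda^k\|^2+c\Phi(\lambda^k)$, which is finite for $k\ge1$. The two inequalities give $E_k\ge(1+\gamma(c+\gamma))E_{k+1}$. Since
$$c+\gamma=\frac\gamma2+\sqrt{2+\frac{\gamma^2}4}\ge\frac\gamma2+\sqrt2,$$
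we conclude that $E_k\ge(1+\gamma/\sqrt2)^2E_{k+1}$.

*Lower bound.* Work in $L^2(\pi)$, where $d\pi=e^{-\sqrt2r}dr$ on $[0,\infty)$. Let $K$ be the closed convex set of nondecreasing 1-Lipschitz functions that vanish at $0$. Define
$$\Phi(\lambda)=\int\lambda\,d\pi\quad(\lambda\in K),\qquad\Phi(\lambda)=+\infty\quad(\lambda\notin K).$$
Its minimizer is $0$. If $\lambda\in K$ and $t>0$, then $(\lambda-t)_+\in K$. This function minimizes $\int y\,d\pi+\|y-\lambda\|^2/(2t)$ even over all $y\ge0$, so it equals $\operatorname{prox}_{t\Phi}(\lambda)$.

To verify (5.2), let $0\ne\lambda\in K$ and $x\in\partial\Phi(\lambda)$. Write $\{\lambda>0\}=(r_0,\infty)$ and $M=\pi((r_0,\infty))$. Since $0\le\lambda(r)\le(r-r_0)_+$,
$$\|\lambda\|^2\le\int_{r_0}^\infty(r-r_0)^2e^{-\sqrt2r}dr=\frac{e^{-\sqrt2r_0}}{\sqrt2}=M.$$
Testing the subgradient inequality with $(\lambda-t)_+$ gives $\int\min\{\lambda,t\}\,d\pi\le(x,\min\{\lambda,t\})$. Divide by $t$ and let $t\downarrow0$. Dominated convergence yields
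$$M\le(x,\mathbf 1_{(r_0,\infty)})\le\|x\|\sqrt M.$$
Thus $\|x\|^2\ge M\ge\|\lambda\|^2$, which is (5.2).

Starting from $\lambda^0(r)=r$, the iterates are $\lambda^k(r)=(r-k\gamma)_+$, and $\|\lambda^k\|=e^{-k\gamma/\sqrt2}\|\lambda^0\|$. This proves the lower bound. The last assertion follows from $1/(1-e^{-t})\ge1/t+1/2$ for $t>0$. □

## 6 Conclusions

Under the assumptions of [6], the bound on the number of outer iterations per digit can be improved from order $\omega\chi$ to order $\omega\sqrt\chi$. For large $\chi$ and the best fixed penalty, the worst case is nevertheless $\sqrt2$ times slower than with a globally Lipschitz gradient. For deterministic first-order methods in unrestricted dimension, the number of evaluations per digit remains of order $\chi$. For the constraint $u=z$, the proximal gradient method attains the optimal leading constant. For the PPA on convex functions in Hilbert spaces, the one-point condition also costs a factor $\sqrt2$ when the step is small.

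We have not closed the lower order gaps in Theorems 3.4, 4.3 and 5.1. Theorem 3.4 does not cover varying penalties, Theorem 4.3 does not cover randomized methods, and the example in Theorem 5.1 is infinite dimensional.
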